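# Machine learning of gapped ground states at the cost of learning their couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Kueng, Torlai, Albert and Preskill showed that a classical learner can predict few-body ground state properties of an unknown gapped family $H(x)$, $x\in[-1,1]^m$, with mean squared error $\epsilon$, using $m^{O(1/\epsilon)}$ data and time. Later improvements assume that $m$ is constant or that each parameter acts at a known location. We show that, without either assumption, the exponent of $m$ is governed by the couplings of $H(x)$ alone. If the couplings are affine in $x$, then $2^{\mathrm{polylog}(1/\epsilon)}\log m$ single-shot measurements and time $2^{\mathrm{polylog}(1/\epsilon)}m\log m$ per observable suffice, even when every parameter enters every term. For couplings of degree $q$, the cost is $2^{\mathrm{polylog}(1/\epsilon)}m^{O(q)}$. These bounds follow from one inequality that holds for all smooth gapped families. The learner knows where the qubits are but never observes a coupling. For affine families we also treat arbitrary input distributions, and we prove that scalar kernel predictors of the kind used by Huang et al. need $m^{\Omega(\log(1/\epsilon))}$ samples.

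## I. Introduction

Ground states of local Hamiltonians are hard to compute, and measurement data can remove some of this hardness. Huang et al. [1] made this precise for a smooth family of gapped Hamiltonians $H(x)$ with $m$ parameters. Their learner sees one randomized measurement of the ground state at each of $N=m^{O(1/\epsilon)}$ random inputs. It then predicts few-body observables at new inputs with mean squared error $\epsilon$. It is told nothing about how $x$ enters the Hamiltonian.

The degree of this polynomial diverges as $\epsilon\to0$. Subsequent work removed the divergence when $x$ splits into small blocks, each controlling one term at a known location [2–4], or when $m$ is constant [5]. Neither case covers the basic family
$$H(x)=H_0+\sum_{a=1}^m x_aH_a$$
with unknown, spatially extended $H_a$. An example is a device with many controls and uncalibrated crosstalk. Here the Hamiltonian is a linear function of $x$, while its ground state is highly nonlinear.

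We show that the learner's dependence on $m$ is set by the first of these two functions. The nonlinearity of the ground state costs only a factor that is independent of $m$ and of the system size. Our algorithm fits a model Hamiltonian to the measurement data by online convex optimization. It then uses the model to carry each training measurement to the test input.

## II. Classical shadows and parametrized Hamiltonians

Place $n$ qubits at distinct, known points of $\mathbb Z^d$. Let $\mathcal P$ be the set of non-identity Pauli strings whose support has diameter at most $r_0$. We consider
$$H(x)=\sum_{P\in\mathcal P}c_P(x)P,\qquad x\in[-1,1]^m,\quad m\ge2,$$
under two assumptions.

- **(a) Smoothness.** Each *coupling* $c_P$ is $C^1$, with $|c_P|\le1$ and $\|\nabla c_P\|_2\le1$. It may depend on all of $x$.
- **(b) Gap.** For every $x$, the two lowest distinct eigenvalues of $H(x)$ differ by at least a known constant $\gamma\in(0,1]$.

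Up to a constant rescaling of $H$, these are the assumptions of [1]. The ground state is $\rho(x)=\Pi(x)/\operatorname{tr}\Pi(x)$, where $\Pi(x)$ projects onto the possibly degenerate ground space.

Measuring each qubit of $\rho$ in a random Pauli basis yields states $|s_1\rangle,\dots,|s_n\rangle$. The *snapshot* $\sigma=\bigotimes_j(3|s_j\rangle\langle s_j|-\mathbb I)$ has mean $\rho$ [6], and its marginal on a set $\Omega$ has trace norm $3^{|\Omega|}$. A *classical shadow* $\sigma_T(\rho)$ is the average of $T$ independent snapshots.

Throughout, $Q$ denotes a quantity bounded by $2^{\mathrm{polylog}(1/\epsilon)}$, independent of $n$ and $m$.

## III. Predicting ground states through a learned Hamiltonian

### A. A transport algorithm with a rigorous guarantee

The training data are uniformly random inputs $x_i$, each with one snapshot $\sigma_i$ of $\rho(x_i)$. The predictor of [1] weights the snapshots by scalars:
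$$\hat\sigma(x)=\frac1N\sum_{i}\kappa(x,x_i)\,\sigma_i. \tag{1}$$
We instead estimate $\operatorname{tr}(O\rho(x))$ by an average of terms $\operatorname{tr}(\tilde A_{x_i\to x}\,\sigma_i)$. The operator $\tilde A_{x_i\to x}$ is obtained by transporting $O$ quasi-adiabatically under a model Hamiltonian. The couplings of the model are learned linear combinations of functions from a fixed dictionary.

**Theorem 1 (Ground states at the cost of their couplings; informal).** *Suppose every coupling is approximated, with mean squared error $\alpha$ and controlled gradient, by a combination of $D$ known functions with coefficients of $\ell_1$-norm at most $\Lambda$. Then a classical algorithm predicts few-body ground state properties with mean squared error $\epsilon+\alpha\,\mathrm{polylog}(1/\epsilon)$ from $\Lambda^4Q\log(2D)$ snapshots. For fixed $\Lambda$, its running time is nearly linear in $D+m$.*

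Standard dictionaries give the following costs for error $\epsilon$ and constant $q$. The bound of [1] is $m^{O(1/\epsilon)}$ in every row.

| Couplings $c_P(x)$ | Snapshots | Time per few-body observable |
|---|---|---|
| (i) Affine in all $m$ parameters | $Q\log m$ | $Q\,m\log m$ |
| (ii) Each depends on at most $q$ unknown parameters | $Q\log m$ | $Q\,m^q\log m$ |
| (iii) Sums of $q$-variable functions, such as polynomials of degree $q$ | $Q\,m^{O(q)}$ | $Q\,m^{O(q)}$ |
| (iv) No further assumption | $m^{\tilde O(1/\epsilon)}$ | $m^{\tilde O(1/\epsilon)}$ |

Row (iv) is not an improvement: it recovers [1] up to logarithms in the exponent. The $m^{\Omega(1/\epsilon)}$ lower bound in [1] uses a single qubit whose couplings are complicated functions of $x$. Theorem 1 shows that such couplings are the only possible source of a diverging exponent.

### B. Arbitrary input distributions

For affine families, the uniform distribution is unnecessary if several snapshots are taken at each input.

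**Theorem 2 (Distribution-free prediction; informal).** *For affine couplings and any unknown input distribution, error $\epsilon$ is achieved with $N=Q\log m$ inputs, $Q\log N$ snapshots per input, and time $Q\,m\log m$ per observable.*

### C. Hardness for scalar kernels

No choice of $\kappa$ in Eq. (1) gives these bounds. This includes the Dirichlet kernel and neural tangent kernels.

**Proposition 1 (Informal).** *A predictor of the form (1) that achieves error $\epsilon$ on all affine families needs $N\ge m^{\Omega(\log(1/\epsilon))}$ for large $m$.*

## IV. Outlook

Our factor $Q$ is quasi-polynomial, with a large exponent that we have not optimized. It comes from estimating and computing operators on $\mathrm{polylog}(1/\epsilon)$ qubits. We do not know whether $\mathrm{poly}(1/\epsilon)\log m$ Pauli snapshots can be combined with time nearly linear in $m$. Unlike Eq. (1), our predictor uses the positions of the qubits, and it would be useful to infer these as well. We also leave open whether Theorem 2 holds with one snapshot per input.

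---

## Appendices

Appendix A discusses earlier work and Appendix B gives the idea of the proof. Appendices C, D and E restate and prove Theorem 1, Theorem 2 and Proposition 1.

## Appendix A: Related work

**Predicting ground state properties.** Lewis et al. [2] obtained $Q\log n$ samples and time nearly linear in $n$, for any input distribution. They assume that each term has its own constant number of parameters, and their features are built from the known locations of those parameters. Onorati et al. [3] proved related results for thermal and ground states. Wanner et al. [4] removed the factor $\log n$ in the setting of [2]. Che, Gneiting and Nori [5] obtained polynomial dependence on $1/\epsilon$ for constant $m$. For an unknown parametrization with globally acting parameters, we know of no earlier running time whose degree in $m$ is independent of $\epsilon$. Logarithmically many samples are known to suffice for bounded low-degree functions [7], but with a time exponent that grows with the degree.

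**Filters and transport.** Quasi-adiabatic continuation is due to Hastings and Wen [8]; the exact form used here follows Bachmann et al. [9]. Osborne [10] and Liu, Preskill and Huang [11] use it to transport reference states when the Hamiltonian is known. Chen and King [12] exploit the fact that a low-frequency filtered observable preserves a gapped ground state. Ding, Chen and Lin [13] use energy-lowering filtered operators for cooling. Our test uses both kinds of operator.

**Hamiltonian learning.** Linear constraints on a Hamiltonian from its stationary states appear in [14]. For thermal states, convex constraints appear in [15], and tests built from a candidate Hamiltonian appear in [16, 17]. The variational inequalities in Lemma 3 are standard; see [18] for a recent use. We do not identify $H(x)$, which its ground state need not determine, and our model need not be gapped.

**Other tools.** We use the Maurey–Pisier Gaussian rotation [19], exponentiated gradient [20] and Winnow [21]. Lemma 6 is a local, approximate version of the Hohenberg–Kohn variational argument [22]. Appendix E uses the standard dimension argument against kernel methods [23].

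## Appendix B: Proof idea

Suppose the learner holds a guess $M$ for the Hamiltonian near an observable. If $M$ were correct, operators that oscillate slowly under $M$ would preserve the ground space, and operators that lower the energy of $M$ would annihilate it. A defect $\Delta$ measures how badly these statements fail.

The learner cannot evaluate $\Delta$. It can, however, compute from $M$ a linear map $\Gamma$ such that, up to a small boundary error,
$$\operatorname{tr}\big(\rho\,\Gamma(H-M)\big)\ge\tfrac{\gamma}{2}\Delta .$$
The left side is linear in $\rho$, so a single snapshot estimates it without bias. It is also linear in $H-M$, so it has the form of the regret of an online learner against the true couplings. A no-regret algorithm therefore makes $\Delta$ small on average.

A small defect implies that transport under $M$ conserves expectation values in the true ground state. We join training inputs to the test input by paths on which every point is uniformly distributed. The model is then only used on the distribution on which it was trained.

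## Appendix C: Proof of efficiency for predicting ground states

A *dictionary* is a list $\phi=(\phi_1,\dots,\phi_D)$ of $C^1$ functions on the cube with $|\phi_j|\le1$ and $\|\nabla\phi_j\|_2\le1$, which can be evaluated together in time $O(D+m)$. For $\Lambda\ge1$ and uniform $x$, define
$$\alpha=\max_{P\in\mathcal P}\ \min_{\psi=v\cdot\phi,\ \|v\|_1\le\Lambda}\ \mathbb E_x\Big[(\psi-c_P)^2+(\|\nabla\psi\|_2-1)_+^2\Big]. \tag{2}$$
In particular, $\alpha=0$ if the couplings are represented exactly. Time is counted in arithmetic operations and evaluations of standard scalar functions.

**Theorem 3 (Theorem 1, detailed restatement).** *Fix $d,r_0,r,\gamma$, and let $0<\epsilon<1/3$. A randomized classical algorithm, given $N=\Lambda^4Q\log(2D)$ independent uniform inputs with one snapshot each, produces a model $\hat\sigma(x)$ with the following property. For every family obeying (a) and (b), and every sum $O=\sum_{i=1}^LO_i$ of $r$-qubit observables with $\sum_i\|O_i\|\le B$,*
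$$\mathbb E\,\big|\operatorname{tr}(O\hat\sigma(x))-\operatorname{tr}(O\rho(x))\big|^2\le B^2\big(\epsilon+\alpha\,\mathrm{polylog}(1/\epsilon)\big).$$
*The expectation is over the data, the algorithm and a uniform $x$. After the data are read, training for $O$ takes time $L(D+m)\Lambda^{O(1)}Q\log(2D)$. Each prediction takes time $L(D+m)Q$.*

Markov's inequality turns this into a bound that holds with probability $0.99$ over training.

The Pauli coefficients of $O$ have $\ell_1$-norm at most $2^rB$. By Minkowski's inequality, it suffices to construct a predictor $\hat o(x)$ of $o(x)=\operatorname{tr}(O\rho(x))$ when $O$ is a single non-identity Pauli string of weight at most $r$. These predictors are the Pauli expectation values of $\hat\sigma(x)$. We fix such an $O$ from now on.

### C.1 Conventions and filters

Constants $c,C>0$ depend only on $d,r_0,r,\gamma$. Let $\ell$ be a large integer, eventually $\Theta(\log^2(1/\epsilon))$. We write $\mathrm{poly}$ for quantities at most $C\ell^C$, and $\mathrm{negl}$ for quantities at most $Ce^{-c\sqrt\ell}$. Thus $\mathrm{poly}\cdot\mathrm{negl}$ and $\sqrt{\mathrm{negl}}$ are both $\mathrm{negl}$.

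Put $R=\ell^{d+3}$, and let $\Omega$ be the set of qubits within distance $R$ of $\operatorname{supp}O$. Let $\mathcal P_\Omega$ consist of the $K$ strings in $\mathcal P$ supported in $\Omega$. Both $|\Omega|$ and $K$ are $\mathrm{poly}$. Write $H_\Omega$ for the part of $H$ indexed by $\mathcal P_\Omega$. A *model* is any operator $M=\sum_{P\in\mathcal P_\Omega}b_PP$ with $b_P\in[-1,1]$.

Set $\omega=\gamma/10$. Fix an even real function $f$ that equals $1$ on $[-\omega/2,\omega/2]$, vanishes outside $(-\omega,\omega)$, and obeys $|f^{(j)}|\le C^{j+1}j!^2$. The usual cutoff built from the step $e^{-1/y}/(e^{-1/y}+e^{-1/(1-y)})$ has these properties. Write $f(\nu)=\int p(t)e^{it\nu}dt$. Then $p$ is real, $\int p=1$, and integrating by parts about $c\sqrt{|t|}$ times gives
$$|p(t)|\le Ce^{-c\sqrt{|t|}}. \tag{3}$$

For a Hermitian $M$, let $\mathrm{ad}=[M,\cdot\,]$ and $\tau_t(Y)=e^{itM}Ye^{-itM}$. An eigenoperator of $\mathrm{ad}$ with eigenvalue $\nu$ is said to have *frequency* $\nu$. Define
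$$F=f(\mathrm{ad})=\int p(t)\tau_t\,dt,\qquad F_2=f(\mathrm{ad}/4),\qquad Z_t=\int_0^t\tau_s\,ds,\qquad \mathcal I=\int p(t)Z_t\,dt.$$
The maps $F,F_2,\mathcal I$ preserve Hermiticity and have norm at most $C$, and $FF_2=F$. A subscript indicates the Hamiltonian when needed. Integrating $\tau_t(Y)-Y=i[M,Z_t(Y)]$ against $p$ gives
$$Y=F(Y)+i[\mathcal I(Y),M]. \tag{4}$$

**Lemma 1 (Spectral flow [8, 9]).** *Along a $C^1$ path of inputs, $\dot\rho=i[\mathcal I_H(\dot H),\rho]$.*

*Proof.* By the gap, $\Pi$ is a Riesz projector of constant rank, and $\dot\Pi$ is linear in $\dot H$. Split $\dot H$ by Eq. (4). The part $F_H(\dot H)$ commutes with $\Pi$ because $\omega<\gamma$, so it contributes nothing. The other part is an infinitesimal conjugation of $H$, and it conjugates $\Pi$ in the same way. ∎

### C.2 Transport along a path of models

A *model path* $M(\theta)$, $\theta\in[0,\pi/2]$, has continuous piecewise linear coefficients $b_P(\theta)\in[-1,1]$. Let $\mathrm{clip}_s$ denote truncation to $[-s,s]$. Define
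$$V=\sum_P\mathrm{clip}_\ell(\dot b_P)P,\qquad G=\mathcal I_M(V),\qquad \dot A=i[G,A],\quad A(\pi/2)=O,\qquad \tilde A=F_M(A). \tag{5}$$
All these operators act on $\Omega$. The operator $A(\theta)$ is Hermitian and has norm one.

We use the Lieb–Robinson bound in the following form [24]. Let a piecewise continuous time-dependent Hamiltonian have terms of norm at most $J$ and diameter at most $u$. Suppose that the support of each term, and that of an operator $Y$, meets at most $g$ terms. If $X$ is supported at distance $s>0$ from $Y$, then
$$\|[Y(t),X]\|\le2\|X\|\|Y\|\,e^{CJg|t|-s/u}. \tag{6}$$
We also use a truncation principle [25]. If $\|[Y,X]\|\le\delta\|X\|$ for all $X$ supported outside a set $S$, then Haar averaging outside $S$ gives an operator on $S$ within $\delta$ of $Y$, of no larger norm.

**Lemma 2 (Locality).**

1. *Let $\tau_t$ be generated by strings in $\mathcal P$ with coefficients in $[-1,1]$. Let $P_0\in\mathcal P\cup\{O\}$ and $|k(t)|\le Ce^{-c\sqrt{|t|}}$. If $X$ is supported at distance $s$ from $P_0$, then $\|[\int k(t)\tau_t(P_0)dt,X]\|\le C'\|X\|e^{-c'\sqrt s}$. This applies to $\mathcal I(P_0)$.*
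2. *Each $A(\theta)$ is within $\mathrm{negl}$ of an operator supported within distance $R/2$ of $\operatorname{supp}O$.*

*Proof.* For part 1, use Eq. (6) when $|t|$ is at most a small multiple of $s$, and the decay of $k$ otherwise. The kernel of $\mathcal I$ is $\operatorname{sign}(t)\int_{|t|}^\infty p$, which decays as required.

For part 2, truncate each $\mathcal I_M(P)$ in $G$ to distance $\ell$ from $P$. By part 1 this changes $G$ by $\mathrm{negl}$, so by Duhamel's formula it changes $A(\theta)$ by $\mathrm{negl}$. The truncated generator has $J,u=O(\ell)$ and $g=O(\ell^d)$. At $s=R/2$, the exponent in Eq. (6) is at most $C\ell^{d+1}-c\ell^{d+2}$. The truncation principle finishes the proof. ∎

### C.3 The spectral gap gives a linear test of the model

Fix a point $(M,A)$ of a model path. All frequencies of $M$ lie in $[-2K,2K]$. Put
$$\chi(\nu)=\mathbf 1_{\nu<0}\,\big[f(\omega\nu/(4K))-f(\nu)\big],$$
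and define, for $t\in\mathbb R$ and $s\ge0$,
$$X_t=p(t)\,\tau_t(F_2A),\qquad Y_s=e^{s\,\mathrm{ad}}\chi(\mathrm{ad})(O).$$
The operators $X_t$ are Hermitian. Since $\chi(\nu)+\chi(-\nu)+f(\nu)=1$ on $[-2K,2K]$,
$$\tilde A=\int X_t\,dt,\qquad O-F(O)=Y_0+Y_0^\dagger. \tag{7}$$

The function $e^{s\nu}\chi(\nu)$ is smooth and supported in $[-4K,-\omega/2]$. Leibniz's rule and the inequality $s^je^{-s\omega/4}\le j!(4/\omega)^j$ bound its $j$th derivative by $C^{j+1}j!^2e^{-s\omega/4}$. As in Eq. (3), it follows that
$$Y_s=\int k_s(t)\tau_t(O)\,dt,\qquad |k_s(t)|\le CKe^{-cs}e^{-c\sqrt{|t|}}. \tag{8}$$

For Hermitian $E$, define the *test* $\Gamma(E)=\Gamma_1(E)+\Gamma_2(E)$ by
$$\Gamma_1(E)=\frac12\int\big[X_t,[E,X_t]\big]dt,\qquad \Gamma_2(E)=\int_0^\infty(1+s)\big(Y_s^\dagger[E,Y_s]+\text{h.c.}\big)ds.$$
It is linear in $E$, depends only on $(M,A,O)$, and satisfies $\|\Gamma(E)\|\le\mathrm{poly}\,\|E\|$.

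Now let $H$ be any member of the family, with ground state $\rho$, projector $\Pi$ and ground energy $E_0$. Write $\langle X\rangle=\operatorname{tr}(\rho X)$ and $\|X\|_\perp=\|(1-\Pi)X\rho^{1/2}\|_2\le\|X\|$. The *defect* is $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1=\int\|X_t\|_\perp^2\,dt,\qquad \Delta_2=\langle Y_0^\dagger Y_0\rangle+\int_0^\infty\langle Y_s^\dagger Y_s\rangle\,ds.$$
Because $\rho$ is proportional to $\Pi$, we have $\langle X\Pi X'\rangle=\langle X'\Pi X\rangle$. For Hermitian $X,X'$, Cauchy–Schwarz then gives
$$|\langle[X,X']\rangle|\le2\|X\|_\perp\|X'\|_\perp. \tag{9}$$

**Lemma 3 (The test dominates the defect).** *For every Hermitian $E$:*

1. $\langle\Gamma(H_\Omega-M)\rangle\ge\frac\gamma2\Delta-\mathrm{negl}$;
2. $|\langle\Gamma(E)\rangle|\le\mathrm{poly}\,\|E\|\sqrt\Delta$;
3. $|\langle O-F(O)\rangle|\le2\sqrt\Delta$.

*Proof.* For part 1, we evaluate the test on $H$, on $M$, and on $H-H_\Omega$.

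*The true Hamiltonian.* The gap gives
$$\tfrac12\langle[X_t,[H,X_t]]\rangle=\langle X_t(H-E_0)X_t\rangle\ge\gamma\|X_t\|_\perp^2 .$$
Also $\langle Y_s^\dagger[H,Y_s]\rangle=\langle Y_s^\dagger(H-E_0)Y_s\rangle\ge0$. Hence $\langle\Gamma(H)\rangle\ge\gamma\Delta_1$.

*The model.* We have $\partial_tX_t=p'(t)\tau_t(F_2A)+i[M,X_t]$, and the first summand commutes with $X_t$. So $[X_t,\partial_tX_t]=i[X_t,[M,X_t]]$, and Eq. (9) gives
$$\langle\Gamma_1(M)\rangle\le\int\|X_t\|_\perp\|\partial_tX_t\|_\perp\,dt.$$
The Fourier transform of $p$ is supported in $[-\omega,\omega]$, and $F_2A$ has frequencies in $[-4\omega,4\omega]$. The matrix-valued Schwartz function $t\mapsto(1-\Pi)X_t\rho^{1/2}$ therefore has Fourier support in $[-5\omega,5\omega]$. Plancherel's theorem gives $\int\|\partial_tX_t\|_\perp^2dt\le(5\omega)^2\Delta_1$. By Cauchy–Schwarz, $\langle\Gamma_1(M)\rangle\le\frac\gamma2\Delta_1$.

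Next, $[M,Y_s]=\partial_sY_s$. Integration by parts gives
$$\langle\Gamma_2(M)\rangle=\int_0^\infty(1+s)\,\partial_s\langle Y_s^\dagger Y_s\rangle\,ds=-\Delta_2.$$
Altogether, $\langle\Gamma(H-M)\rangle\ge\frac\gamma2\Delta_1+\Delta_2\ge\frac\gamma2\Delta$.

*The boundary.* If $P$ is disjoint from $\Omega$, then $\Gamma(P)=0$. The remaining $\mathrm{poly}$ terms of $H-H_\Omega$ lie at distance at least $R-r_0$ from $\operatorname{supp}O$. For such a term, Lemma 2(2) and Eq. (6) give
$$\|[P,\tau_t(A)]\|=\|[\tau_{-t}(P),A]\|\le\mathrm{negl}+C\min\{1,e^{C|t|-cR}\}.$$
Both $p$ and the kernel of $F_2$ obey Eq. (3), so $\int\|[P,X_t]\|dt\le\mathrm{negl}$. Equation (8) and Lemma 2(1) give $\|[P,Y_s]\|\le e^{-cs}\,\mathrm{negl}$. Thus $\|\Gamma(H-H_\Omega)\|\le\mathrm{negl}$, which proves part 1.

For part 2, apply Eq. (9) to $X_t$ and $i[E,X_t]$, and use $|\langle Y^\dagger Z\rangle|\le\langle Y^\dagger Y\rangle^{1/2}\|Z\|$. This gives
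$$|\langle\Gamma(E)\rangle|\le2\|E\|\int\|X_t\|_\perp\|X_t\|\,dt+4\|E\|\int_0^\infty(1+s)\langle Y_s^\dagger Y_s\rangle^{1/2}\|Y_s\|\,ds.$$
Now apply Cauchy–Schwarz with Eqs. (3) and (8).

Part 3 follows from Eq. (7) and $|\langle Y_0\rangle|^2\le\langle Y_0^\dagger Y_0\rangle$. ∎

### C.4 Controlling the transport error

**Lemma 4 (A small defect implies accurate transport).** *Fix a point $\theta$ where the model path is differentiable. Let $\Delta$ be the defect there with respect to any ground state $\rho$ of the family. Then*
$$\big|\langle\partial_\theta\tilde A\rangle\big|\le\mathrm{poly}\sqrt\Delta+\mathrm{negl}+C\|\dot M-V\|. \tag{10}$$
*If $\rho$ moves within the family with coupling velocities $\dot c_P$, then*
$$|\operatorname{tr}(\dot\rho\tilde A)|\le\mathrm{poly}\sqrt\Delta+\mathrm{negl}+C\sum_{P\in\mathcal P}(|\dot c_P|-\ell)_+\,e^{-c\sqrt{\operatorname{dist}(P,\Omega)}}. \tag{11}$$

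*Proof.* Splitting the integral at $|t|=\ell$ gives
$$\int(1+|t|)\|X_t\|_\perp\,dt\le\mathrm{poly}\sqrt\Delta+\mathrm{negl}. \tag{12}$$

Let $\partial_EF$ denote the derivative of $F_M$ as $M$ moves in the direction $E$. By Duhamel's formula,
$$(\partial_EF)(A)=\int p(t)\,i[Z_t(E),\tau_t(A)]\,dt, \tag{13}$$
which has norm at most $C\|E\|\|A\|$. We need two consequences.

First, $F$ is covariant under unitary conjugation, so
$$(\partial_{i[G,M]}F)(A)=i[G,F(A)]-F(i[G,A]).$$

Second, if $E_\mu$ and $A_\nu$ have frequencies $\mu$ and $\nu$, then Eq. (13) gives
$$(\partial_{E_\mu}F)(A_\nu)=\frac{f(\nu+\mu)-f(\nu)}{\mu}\,[E_\mu,A_\nu],$$
where the quotient means $f'(\nu)$ at $\mu=0$. This vanishes for $|\mu|\le\omega$ and $|\nu|>2\omega$. The operator $F(V)$ has only frequencies of the first kind, and $A-F_2A$ has only those of the second. Hence $(\partial_{F(V)}F)(A)=(\partial_{F(V)}F)(F_2A)$.

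By Eq. (4), $\dot M=(\dot M-V)+F(V)+i[G,M]$. Differentiating $\tilde A=F(A)$ and using both consequences, we obtain
$$\partial_\theta\tilde A=(\partial_{\dot M-V}F)(A)+\int i\big[G+Z_t(F(V)),\,X_t\big]\,dt.$$
We have $\|G+Z_t(F(V))\|\le\mathrm{poly}\cdot(1+|t|)$. So Eqs. (9) and (12) give Eq. (10).

By Lemma 1, $\operatorname{tr}(\dot\rho\tilde A)=i\sum_P\dot c_P\langle[\tilde A,\mathcal I_H(P)]\rangle$. Each expectation has two bounds. It is at most $\mathrm{poly}\sqrt\Delta+\mathrm{negl}$ by Eqs. (7), (9) and (12). It is also at most $Ce^{-c\sqrt{\operatorname{dist}(P,\Omega)}}$ by Lemma 2(1).

Write $|\dot c_P|\le\ell+(|\dot c_P|-\ell)_+$. For the summand $\ell$, use the first bound on the $\mathrm{poly}$ terms within distance $R$ of $\Omega$. Use the second bound on the other terms, which then sum to $\mathrm{negl}$. For the excess over $\ell$, use the second bound throughout. This gives Eq. (11). ∎

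### C.5 Learning the model from single snapshots

**Random paths.** For independent standard Gaussian vectors $g,g'\in\mathbb R^m$, put
$$g(\theta)=g\cos\theta+g'\sin\theta,\qquad x(\theta)=\operatorname{erf}\big(g(\theta)/\sqrt2\big),$$
with $\operatorname{erf}$ applied to each coordinate. These paths have three properties.

- **(P1)** Each $x(\theta)$ is uniform. The endpoints $x(0)$ and $x(\pi/2)$ are independent and determine the path.
- **(P2)** For each $\theta$, the vectors $g(\theta)$ and $\dot g(\theta)$ are independent standard Gaussians and determine the path.
- **(P3)** Conditioned on $x(\theta)$, the derivative $\partial_\theta\psi(x(\theta))$ of a $C^1$ function is a centered Gaussian with standard deviation at most $\|\nabla\psi(x(\theta))\|_2$.

The last property follows from (P2), because $y\mapsto\operatorname{erf}(y/\sqrt2)$ is 1-Lipschitz.

**The model.** Divide $[0,\pi/2]$ into $\lceil e^{\sqrt\ell}\rceil$ equal intervals, of length $h$. Let $\bar\phi(\theta)$ interpolate $\phi(x(\theta))$ linearly between the grid points. Weights $w=(w_P)_{P\in\mathcal P_\Omega}$ with $\|w_P\|_1\le\Lambda$ define
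$$a_P(\theta)=w_P\cdot\bar\phi(\theta),\qquad E_w=\sum_Pa_PP,\qquad M=\sum_P\mathrm{clip}_1(a_P)P.$$
Then $M(\theta)$ is a model path. Define the penalty
$$\mathrm{pen}(w)=\sum_P\Big[(|a_P|-1)_+^2+(|\dot a_P|-\ell)_+^2\Big],$$
with the left derivative at $\theta=\pi/2$. It is convex in $w$. Clipping does not increase slopes, so
$$\|M-E_w\|^2+\|\dot M-V\|^2\le K\,\mathrm{pen}(w). \tag{14}$$

**Training.** Let $\Theta$ be the law of an angle that equals $\pi/2$ with probability $1/2$ and is otherwise uniform on $[0,\pi/2]$. For each $P$, maintain a probability vector $\pi_P$ on $\{\pm1\}\times[D]$, initially uniform. The current weights are $w_{P,j}=\Lambda(\pi_P(1,j)-\pi_P(-1,j))$. In round $i=1,\dots,N_1$, with current weights $w^{(i)}$, process the example $(x_i,\sigma_i)$ as follows.

1. Draw $\theta_i\sim\Theta$ and a standard Gaussian vector $\xi_i$. Form the path with $x(\theta_i)=x_i$ and $\dot g(\theta_i)=\xi_i$.
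2. Compute the model path for $w^{(i)}$, solve Eq. (5), and form the test $\Gamma^{(i)}$ at $\theta_i$.
3. Keeping this test fixed, define the convex loss $\mathcal L_i(w)=-\operatorname{tr}\big(\sigma_i\Gamma^{(i)}(E_w)\big)+\lambda\,\mathrm{pen}(w)$, with everything evaluated at $\theta_i$.
4. Put $z_P(\pm1,j)=\pm\Lambda\,\partial\mathcal L_i/\partial w_{P,j}$, evaluated at $w^{(i)}$. Multiply $\pi_P$ entrywise by $e^{-\eta z_P}$ and normalize.

Return $\hat w=w^{(i)}$ for a uniformly random $i$. The constants $\lambda$ and $\eta$ are fixed in the next proof.

**Lemma 5 (Training makes the defect small).** *Let $N_1=\lceil\Lambda^49^{|\Omega|}e^{2\sqrt\ell}\log(2D)\rceil$. Draw a fresh path and an independent $\theta\sim\Theta$. Let $\Delta$ be the defect of the model $\hat w$ at $\theta$ with respect to $\rho(x(\theta))$. Then*
$$\mathbb E[\Delta+\mathrm{pen}(\hat w)]\le\mathrm{poly}\cdot\alpha+\mathrm{negl}.$$

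*Proof.* By (P2), the path in round $i$ is a random path of the above kind, independent of $\theta_i$ and of earlier rounds. Conditioned on all of these, $\sigma_i$ has mean $\rho(x(\theta_i))$.

*A comparator.* Let $\psi_P=w^*_P\cdot\phi$ attain the minimum in Eq. (2), and put $a_P^*=w_P^*\cdot\bar\phi$. At a grid point $\theta'$ adjacent to $\theta$, (P1) shows that $\psi_P(x(\theta'))$ is within $\sqrt\alpha$ of $c_P(x(\theta'))$ in $L^2$. By (P3), the latter is within $h$ of $c_P(x(\theta))$. Therefore
$$\mathbb E\,\big(a_P^*(\theta)-c_P(x(\theta))\big)^2\le2\alpha+2h^2.$$
This also bounds $\mathbb E(|a_P^*|-1)_+^2$.

The slope $\dot a^*_P$ is an average of $\partial_\theta\psi_P(x(\theta))$ over a grid interval. By (P3), this derivative has modulus at most $(1+u)|\zeta|$, where $u=(\|\nabla\psi_P\|_2-1)_+$ and $\zeta$ is an independent standard Gaussian. Jensen's inequality gives
$$\mathbb E(|\dot a_P^*|-\ell)_+^2\le2\,\mathbb E(|\zeta|-\ell)_+^2+2\,\mathbb Eu^2\le\mathrm{negl}+2\alpha.$$
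Summing over $P$,
$$\mathbb E\big[\|E_{w^*}-H_\Omega\|^2+\mathrm{pen}(w^*)\big]\le\mathrm{poly}\cdot\alpha+\mathrm{negl}. \tag{15}$$

*The defect is bounded by the regret.* Write
$$E_{w^*}-E_{w^{(i)}}=(H_\Omega-M)+E',\qquad E'=(E_{w^*}-H_\Omega)+(M-E_{w^{(i)}}).$$
Parts 1 and 2 of Lemma 3, with the arithmetic–geometric mean inequality, give
$$\big\langle\Gamma^{(i)}(E_{w^*}-E_{w^{(i)}})\big\rangle\ge\tfrac\gamma4\Delta-\mathrm{poly}\,\|E'\|^2-\mathrm{negl}.$$
By Eq. (14), $\|E'\|^2\le2\|E_{w^*}-H_\Omega\|^2+2K\,\mathrm{pen}(w^{(i)})$. Choose $\lambda=\mathrm{poly}$ to exceed the resulting coefficient of $\mathrm{pen}(w^{(i)})$ by at least one. Then Eq. (15) yields
$$\mathbb E\big[\mathcal L_i(w^{(i)})-\mathcal L_i(w^*)\big]\ge\mathbb E\big[\tfrac\gamma4\Delta+\mathrm{pen}(w^{(i)})\big]-\mathrm{poly}\cdot\alpha-\mathrm{negl}. \tag{16}$$

*The regret is small.* Differentiating the loss gives
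$$|z_P(\pm1,j)|\le\Lambda\big(3^{|\Omega|}\,\mathrm{poly}+2\lambda\Lambda+2\lambda|\dot a_P|\,|\partial_\theta\bar\phi_j|\big).$$
Condition on earlier rounds. By (P3) and the triangle inequality, $\partial_\theta\bar\phi_j$ and $\dot a_P$ have sub-Gaussian norms at most $C$ and $C\Lambda$. Their product has sub-exponential norm at most $C\Lambda$. So every entry of $z_P$ obeys $\mathbb E\,e^{|z|/\Xi}\le2$, for some $\Xi=3^{|\Omega|}\Lambda^2\,\mathrm{poly}$.

Fix $P$ and a probability vector $\pi^*$ representing $w^*_P$. In each round, the relative entropy of $\pi^*$ with respect to $\pi$ changes by $\eta\,\pi^*\!\cdot z+\log(\pi\cdot e^{-\eta z})$. It is nonnegative and starts at no more than $\log(2D)$. Summing and using $\log y\le y-1$,
$$\eta\sum_i(\pi^{(i)}-\pi^*)\cdot z^{(i)}\le\log(2D)+\sum_i\pi^{(i)}\cdot\big(e^{-\eta z^{(i)}}-1+\eta z^{(i)}\big).$$
For $\eta\le1/\Xi$ we have $e^{-\eta z}-1+\eta z\le(\eta\Xi)^2(e^{|z|/\Xi}-1)$. Each term of the last sum therefore has expectation at most $(\eta\Xi)^2$.

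Take $\eta=\Xi^{-1}\sqrt{\log(2D)/N_1}$ and sum over $P$. By convexity of the losses,
$$\frac1{N_1}\sum_i\mathbb E\big[\mathcal L_i(w^{(i)})-\mathcal L_i(w^*)\big]\le2K\,\Xi\sqrt{\log(2D)/N_1}\le\mathrm{negl}.$$
Averaging Eq. (16) over $i$ proves the lemma. ∎

### C.6 Controlling the prediction error

Take $N_2=\lceil9^{|\Omega|}e^{\sqrt\ell}\rceil$ further examples $(x_j,\sigma_j)$. Given a test input $x$, form the path with $x(0)=x_j$ and $x(\pi/2)=x$. Let $\tilde A_{x_j\to x}=\tilde A(0)$ be computed with the weights $\hat w$. The prediction is
$$\hat o(x)=\frac1{N_2}\sum_j\operatorname{tr}\big(\tilde A_{x_j\to x}\,\sigma_j\big).$$

By (P1), each of these paths has the law used in Lemma 5. Along one of them, put $\rho_\theta=\rho(x(\theta))$. The transport error is
$$\mathcal E=\operatorname{tr}\big(\rho_0\tilde A(0)\big)-o(x)=\operatorname{tr}\big(\rho_{\pi/2}(F(O)-O)\big)-\int_0^{\pi/2}\partial_\theta\operatorname{tr}(\rho_\theta\tilde A)\,d\theta.$$
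Bound the first term by Lemma 3(3), and the integrand by Eqs. (10), (11) and (14). By (P3), each $(|\dot c_P|-\ell)_+$ has $L^2$-norm $\mathrm{negl}$. The weights in Eq. (11) sum to at most $C|\Omega|$, so that whole sum has $L^2$-norm $\mathrm{negl}$.

The law $\Theta$ gives weight $1/2$ to the endpoint and $1/2$ to the uniform measure. Cauchy–Schwarz in $\theta$ and Lemma 5 therefore give
$$\mathbb E\,\mathcal E^2\le\mathrm{poly}\cdot\mathbb E[\Delta+\mathrm{pen}(\hat w)]+\mathrm{negl}\le\mathrm{poly}\cdot\alpha+\mathrm{negl}.$$

Given $\hat w$ and $x$, the summands of $\hat o(x)$ are independent and bounded by $C3^{|\Omega|}$. Their mean is $o(x)+\mathbb E[\mathcal E\mid\hat w,x]$. Hence
$$\mathbb E(\hat o(x)-o(x))^2\le\mathbb E\,\mathcal E^2+C9^{|\Omega|}/N_2\le\mathrm{poly}\cdot\alpha+\mathrm{negl}.$$
Choose $\ell=\lceil C\log^2(1/\epsilon)\rceil$ so that the last term is at most $4^{-r}\epsilon$. Then $\mathrm{poly}=\mathrm{polylog}(1/\epsilon)$ and $N_1+N_2\le\Lambda^4Q\log(2D)$. This proves the error and sample bounds in Theorem 3.

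### C.7 Computational time for training and prediction

Evaluating a path, its features and its model couplings on the grid takes time $(D+m)Q$. So does a weight update. All other operations involve matrices of dimension $2^{|\Omega|}\le Q$.

A model path has at most $(2K+1)\lceil e^{\sqrt\ell}\rceil$ linear pieces. On each piece, $V$ is constant and $M$ changes by at most $2K$ in norm. A product formula therefore solves Eq. (5) to accuracy $\delta$ in time $Q\delta^{-O(1)}$. The integrals defining $F$, $F_2$, $\mathcal I$ and $\Gamma$ have Lipschitz integrands and the tails (3) and (8). Quadrature evaluates them at the same cost.

In training, compute each $\Gamma^{(i)}(P)$ to accuracy $e^{-\sqrt\ell}/\Lambda$. The regret bound holds for the computed losses, and Eq. (16) changes by at most $2Ke^{-\sqrt\ell}$. In prediction, accuracy $e^{-\sqrt\ell}$ in $\tilde A(0)$ changes the bias by $\mathrm{negl}$. Multiplying by $N_1$ or $N_2$, and by the at most $4^rL$ Pauli strings, completes the proof of Theorem 3. ∎

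### C.8 Dictionaries for smooth couplings

**Corollary 1.** *The bounds in the table of Section III hold for every observable on at most $r$ qubits of norm at most one.*

*Proof.* In case (i), write $c_P=v_0+v\cdot x$. The bound $|c_P|\le1$ on the cube forces $|v_0|+\|v\|_1\le1$. So $\phi=(1,x_1,\dots,x_m)$ and $\Lambda=1$ give $\alpha=0$.

For the other cases, use the orthonormal cosine basis
$$e_k(x)=\prod_{a:\,k_a>0}\sqrt2\cos\frac{\pi k_a(x_a+1)}2,\qquad k\in\mathbb Z_{\ge0}^m,\qquad \mu_k=\frac{\pi^2\|k\|_2^2}4.$$
A coupling $\sum_k\hat c_ke_k$ obeys $\sum_k\hat c_k^2\le1$ and $\sum_k\mu_k\hat c_k^2\le1$. For $0<t<1/3$, put $\mu_*=t^{-1}\log(1/t)$ and
$$\psi=\sum_{\mu_k\le\mu_*}e^{-t\mu_k}\hat c_ke_k.$$
Since $(1-e^{-y})^2\le y$ and $t\mu_*\ge1$, the mean squared error of $\psi$ is at most $t$.

Without the cutoff, this series is a Gaussian convolution of the evenly reflected extension of the coupling, so it is 1-Lipschitz. The cutoff changes its gradient by at most $e^{-2t\mu_*}=t^2$ in mean square. Thus $\psi$ achieves the value at most $2t$ in Eq. (2). Choose $t=\epsilon/\mathrm{polylog}(1/\epsilon)$, so that $\mu_*=\tilde O(1/\epsilon)$.

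Take as dictionary the products of cosines with $\mu_k\le\mu_*$, divided by $\sqrt{\mu_*}$. Each product is computed from a shorter one by one multiplication. If $\psi$ has $S$ nonzero terms, each involving at most $s$ variables, then $\Lambda=\sqrt{2^s\mu_*S}$ suffices.

In cases (ii) and (iii), only terms with at most $q$ variables occur. We keep only those, so $D\le(1+m\sqrt{\mu_*})^q\le Qm^q$. In case (ii), $S\le(1+\sqrt{\mu_*})^q$, which gives $\Lambda\le Q$. In case (iii), $S\le D$.

In case (iv), $\|k\|_1\le\|k\|_2^2\le\mu_*$. Hence $s\le\mu_*$ and $S\le D\le(m+1)^{\mu_*}$. Theorem 3 now gives each row. ∎

## Appendix D: Proof of efficiency for arbitrary input distributions

**Theorem 4 (Theorem 2, detailed restatement).** *Let the couplings be affine and obey (a) and (b). Let $O$ be a Pauli string of weight at most $r$, and let $\mathcal D$ be any distribution on the cube. From $N=Q\log m$ inputs drawn from $\mathcal D$, each with $T=Q\log N$ snapshots, a classical algorithm outputs $\hat o$ such that*
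$$\mathbb E\,\mathbb E_{x\sim\mathcal D}(\hat o(x)-o(x))^2\le\epsilon.$$
*After the data are read, training takes time $Qm\log m$ and each prediction takes time $Qm$.*

Sums of few-body observables follow as in Appendix C. Keep the notation of that appendix, put $\kappa=e^{-\sqrt\ell}$, and write $\rho_\Omega$ for the marginal on $\Omega$.

### D.1 Level sets of the ground state are nearly convex

**Lemma 6.** *Suppose $\|\rho_\Omega(x_i)-\rho_\Omega(x_1)\|_1\le3\kappa$ for all $i$, and let $\bar x$ be a convex combination of the $x_i$. Then $|o(\bar x)-o(x_1)|\le\mathrm{negl}$.*

*Proof.* Parametrize the segment from $x_1$ to $\bar x$ linearly as $x(\theta)=\sum_iq_i(\theta)x_i$, with convex weights $q_i(\theta)$ and $\theta\in[0,\pi/2]$. Use the model path $M(\theta)=H_\Omega(x(\theta))$. All coupling velocities are at most $2$, so $V=\dot M$ and $\|\partial_\theta\tilde A\|\le\mathrm{poly}$.

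With respect to $\rho(x(\theta))$, the defect is $\mathrm{negl}$ by Lemma 3(1). Lemmas 3(3) and 4 then give
$$\big|o(\bar x)-\operatorname{tr}\big(\rho(x_1)\tilde A(0)\big)\big|\le\mathrm{negl}. \tag{17}$$

Now let $\Delta^{(i)}$ be the defect at $\theta$ with respect to $\rho(x_i)$. By Lemma 3(1),
$$\frac\gamma2\sum_iq_i\Delta^{(i)}\le\sum_iq_i\operatorname{tr}\big(\rho(x_i)\,\Gamma(H_\Omega(x_i)-M)\big)+\mathrm{negl}.$$
Replacing every $\rho(x_i)$ by $\rho(x_1)$ changes the sum on the right by at most $\kappa\,\mathrm{poly}$. The sum then vanishes, because $\sum_iq_iH_\Omega(x_i)=M$. Hence $\sum_iq_i\sqrt{\Delta^{(i)}}\le\mathrm{negl}$.

Average Eq. (10) and Lemma 3(3) over $i$, and again replace $\rho(x_i)$ by $\rho(x_1)$. This shows that $\operatorname{tr}(\rho(x_1)\partial_\theta\tilde A)$ is $\mathrm{negl}$ for every $\theta$, and that $\operatorname{tr}(\rho(x_1)(O-\tilde A(\pi/2)))$ is $\mathrm{negl}$. Integrating in $\theta$ gives Eq. (17) with $o(x_1)$ in place of $o(\bar x)$. The triangle inequality finishes the proof. ∎

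### D.2 Learning by pairwise linear separation

*Proof of Theorem 4.* Lemmas 1 and 2(1), applied along a segment, give for any operator $E$
$$|\operatorname{tr}E(\rho(x)-\rho(y))|\le C\|E\|\sum_P|c_P(x)-c_P(y)|\,e^{-c\sqrt{\operatorname{dist}(P,\operatorname{supp}E)}}. \tag{18}$$
This has two consequences. First, $|c_P(x)-c_P(y)|\le\|x-y\|_\infty$, so $o$ is $C$-Lipschitz in the $\ell_\infty$-norm.

Second, for large $\ell$, the $\mathrm{poly}$ couplings within distance $R$ of $\Omega$, specified to precision $\kappa/\mathrm{poly}$, determine $\rho_\Omega(x)$ to within $\kappa/3$ in trace norm. So every $\kappa/2$-separated set of these marginals has at most $J=2^{\mathrm{poly}}$ elements.

*Centers.* Process the examples in order. Assume for now that the shadow of each example estimates $\rho_\Omega(x)$ within $\kappa/4$ in trace norm. Assign each example to a stored center $\xi_k$ within $\kappa$ of its estimate. If there is none, store the estimate as a new center. At most $J$ centers are created.

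Every input assigned to center $k$ lies in the compact set
$$S_k=\{x:\|\rho_\Omega(x)-\xi_k\|_1\le5\kappa/4\}.$$
Put $y_k=\operatorname{tr}(O\xi_k)$ and $\delta=\sqrt\epsilon/10$. By Lemma 6, we may choose $\ell=O(\log^2(1/\epsilon))$ so that $|o-y_k|\le\delta$ on the whole convex hull of $S_k$. Then $J\le Q$.

*Separation.* Call two centers *distant* if $|y_k-y_{k'}|>3\delta$. By the Lipschitz bound, their hulls are then at $\ell_\infty$-distance at least $\delta/C$. By convex duality, an affine function with coefficients of $\ell_1$-norm at most one separates the hulls with margin $c\delta$.

On any sequence with such a separator, normalized Winnow makes $O(\delta^{-2}\log m)$ mistakes and uses time $O(m)$ per example [21]. Run one copy for each distant pair.

*Prediction.* On input $x$, look for a center $k$ that wins its comparisons with all centers distant from it. Output $y_k$ clipped to $[-1,1]$, or $0$ if there is no such center. Once the example is assigned to an existing center $k^*$, update every classifier involving $k^*$ that voted against it.

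If no center is created and no update occurs, then $k^*$ won all its comparisons. The chosen center is then not distant from $k^*$, and the error is at most $4\delta$. So the error exceeds $4\delta$ in at most $J+O(J^2\delta^{-2}\log m)$ rounds, on any sequence of inputs.

*Sample size.* Run $N$ rounds on independent examples and return the predictor held at the start of a uniformly random round. Its expected squared error is at most $16\delta^2+O(J^2\delta^{-2}\log m)/N$. This is at most $\epsilon/2$ for some $N=Q\log m$.

It remains to justify the assumption on the shadows. By Lemma 1 of [1], $2^{O(|\Omega|)}\kappa^{-2}\log(1/\beta)$ snapshots estimate $\rho_\Omega$ within $\kappa/4$, except with probability $\beta$. Take $\beta=\epsilon/(8N)$, and never store more than $J$ centers. Failures then add at most $\epsilon/2$ to the expected error. Each round costs $O(J^2m)+QT$, which gives the time bounds. ∎

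## Appendix E: Sample complexity lower bound for scalar kernels

**Proposition 2 (Proposition 1, detailed restatement).** *There is an absolute constant $c>0$ with the following property. Let $k=2\lfloor c\log(1/\epsilon)\rfloor$ satisfy $2\le k\le m$. Consider a predictor*
$$\hat\sigma(x)=\sum_{i=1}^N\kappa_i(x)\,\sigma_T(\rho(x_i)),$$
*where $T$ is arbitrary and the functions $\kappa_i$ depend only on the training inputs and independent randomness. Suppose its expected squared error for the Pauli operator $Z$, under uniform inputs, is at most $\epsilon$ on every single-qubit affine family obeying (a) and (b). Then $N\ge\frac12\binom mk$. In particular, $N\ge\frac12m^{k/2}$ when $m\ge k^2$.*

*Proof.* For $S\subseteq[m]$ with $|S|=k$, put
$$t_S(x)=\frac1k\sum_{a\in S}x_a,\qquad H_S(x)=-Z-t_S(x)X.$$
This family obeys (a) and (b). With independent standard Gaussians $g,g'$, its ground state expectation of $Z$ is
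$$o_S=(1+t_S^2)^{-1/2}=\mathbb E_{g,g'}\,e^{igg't_S}.$$

The functions $\chi_S=\prod_{a\in S}\sqrt3\,x_a$ are orthonormal. For distinct $k$-sets $S,S'$, we have $\langle o_S,\chi_{S'}\rangle=0$, because $S'$ contains a variable on which $o_S$ does not depend.

Let $b(u)=\frac12\int_{-1}^1y\sin(uy)\,dy$. Since $k$ is even,
$$\beta:=|\langle o_S,\chi_S\rangle|=3^{k/2}\,\mathbb E\big[b(gg'/k)^k\big],$$
and the integrand is nonnegative. The function $b$ is bounded below by a positive constant on $[1,2]$. Both Gaussians lie in $[\sqrt k,\sqrt{2k}]$ with probability at least $e^{-Ck}$. Hence $\beta\ge e^{-C'k}$, and $\beta^2\ge2\epsilon$ if $c$ is small enough.

Condition on the training inputs and the auxiliary randomness, whose law does not depend on $S$. Every prediction with finite error lies in $W=L^2\cap\operatorname{span}\{\kappa_i\}$, which has dimension at most $N$. Let $W'$ be the orthogonal projection of $W$ onto the span of the $\chi_S$. The projection of $o_S$ onto that span is $\pm\beta\chi_S$. Therefore
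$$\binom mk^{-1}\sum_S\operatorname{dist}(o_S,W)^2\ \ge\ \beta^2\binom mk^{-1}\sum_S\operatorname{dist}(\chi_S,W')^2\ \ge\ \beta^2\Big(1-N\Big/\binom mk\Big).$$
The left side has expectation at most $\epsilon$. This forces $N\ge\frac12\binom mk$. ∎
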